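# Sharp Convergence Rates from Sparse to Reweighted Dense Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Lang proved that a Transformer matcher run on i.i.d. keypoints converges in probability to a reweighted dense matcher. We make this equivalence quantitative, uniformly in the number of dense features and in the detection probabilities. For the optimal transport layer we determine the worst-case error up to absolute constants. With $n$ keypoints and scores in an interval of length $\log K$, the error in the mass assigned to $k$ candidate matches has order
$$\min\Big\{1,\ \sqrt{K/n},\ \min\{k,K^{1/3}\}\big(K/n+n^{-1/2}\big)\Big\}.$$
The proof rests on a cube-root law: the optimal Lipschitz constant of an entropic transport plan in its marginals, in total variation, has order $K^{1/3}$.

## I. Introduction

Matchers such as SuperGlue [2] and LoFTR [3] update image features with a Transformer and then compute a soft assignment. Fan and Lang [1] insert detection probabilities into both stages. Their Theorems 2 and 3 identify the resulting dense matcher as the limit of the original matcher on long random keypoint sequences.

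Those theorems give no rate. Their proofs apply the law of large numbers to each dense feature, so they describe samples in which every feature is repeated many times. Sparse matching uses fewer keypoints than there are features. For the transport layer, the proofs also treat one entry and a fixed number of Sinkhorn iterations.

We give bounds that do not involve the number of features. The main difficulty is the temperature of the transport layer. Rigollet and Stromme [13] proved a dimension-free $n^{-1/2}$ rate for test functions of an entropic plan. Their constant is an unoptimized exponential of the inverse temperature, and they leave its improvement to future work. We find the exact worst-case dependence, which turns out not to have the form $K^c/\sqrt n$.

The paper makes three contributions:

- We prove the cube-root law for the assignment, for every dustbin score, and show that its exponent is optimal (Theorem 2).
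- We determine the sampling error of the assignment for all $k$, $K$ and $n$, with no logarithmic gap (Theorem 3, the main result). For the single entries studied in [1], it has order $\min\{1,K/n+n^{-1/2}\}$.
- We combine this with a moment bound for deep attention (Theorem 1) to obtain a finite-sample equivalence for the whole matcher (Theorem 4).

## II. Related Work

### A. Attention on Long Random Sequences

Reweighted attention has the same form as the proportional attention used in token merging [4]. It is an instance of attention on probability measures [5], [6]. Bohbot et al. [7] and Boursier and Boyer [8] proved rates for sub-Gaussian tokens, and [7] also treats compositions of layers. The uniform bound in [7] contains a factor exponential in the dimension. Srakar [9] proved a central limit theorem in continuous depth. Our Theorem 1 has no dimension factor but requires bounded logits. It uses standard tools and plays a supporting role.

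### B. Sampling Error of Entropic Transport

Parametric rates for the transport value, with dimension-dependent constants, appear in [10], [11]. Klatt et al. [12] obtained limit laws for plans on a fixed finite space. The closest result to ours is [13, Theorem 6], described above. The same paper bounds the bias of the value by $O(1/n)$, again with an unoptimized exponential constant. Recent work studies the value under general regularizers [14], the potentials [15], and unbalanced plans [16]. We know of no earlier matching upper and lower bounds for test functions of the plan in the dimension-free setting.

### C. Stability of Entropic Transport

Luise et al. [17] showed that the potentials are Lipschitz in the marginals for total variation. Deligiannidis et al. [18] proved Lipschitz stability of plans in $W_1$, with a factor $e^{17\|c\|_\infty}$ for the scaled cost $c$. Eckstein and Nutz [19] proved Hölder bounds without compactness. We view the derivative of the plan as an electrical flow. Cutting such flows along level sets of the potential is a standard technique; see [20], [21] for work on their $\ell_1$ length. Our bias estimate uses Quenouille's jackknife [22].

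## III. Methodology

We treat attention and the matching function separately and then combine them. The theorems are proved in the Appendix.

### A. Preliminaries

The dense features of the two images are indexed by finite sets $I$ and $J$, with detection probabilities $p$ and $q$. We draw $n_A$ keypoints from $p$ and $n_B$ from $q$, all independently. Their empirical distributions are $\hat p$ and $\hat q$, and $n=\min\{n_A,n_B\}$.

The norm $\|\cdot\|_1$ is the sum of the absolute entries. We write $P(\mathcal M)$ for the sum of a matrix over a set of pairs, and $P(X,Y)=P(X\times Y)$. A matrix is *additive* if it has the form $t_{ij}=\varphi_i+\psi_j$. The letters $c$ and $C$ denote positive absolute constants.

### B. Reweighted Attention

**Definition 1.** A head with logit $s$ and value map $V$ sends a query token $z$ to
$$\mathrm{Att}(z)=\frac{\sum_j\pi_j e^{s(z,z_j)}V(z_j)}{\sum_j\pi_j e^{s(z,z_j)}}.$$
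The keys $z_j$ come from one of the two images, and $\pi$ is the weight vector of that image. A layer updates $z$ to $\Phi(z,\mathrm{Att}_1(z),\dots,\mathrm{Att}_H(z))$.

Let $\lambda,K_0\ge1$. A network with a pointwise embedding and $L$ layers is *$(\lambda,K_0)$-regular* if the following hold in each layer, on the tokens reachable under any weights.

1. Each logit takes values in an interval of length $\log K_0$ and is $\lambda$-Lipschitz in each token.
2. Each value map is $\lambda$-Lipschitz, and its range has diameter at most $\lambda$.
3. The map $\Phi$ is $\lambda$-Lipschitz in each argument, with head outputs ranging over the convex hulls of the values.

All norms are Euclidean. For bounded inputs, any fixed network with locally Lipschitz components and positive similarities is regular. Its constants do not depend on $|I|$, $|J|$, $p$ or $q$.

Let $z_i$ be the output for feature $i$ under the weights $(p,q)$. Repeated keypoints receive equal tokens. The original network on the sample is therefore the reweighted network with weights $(\hat p,\hat q)$, and we call its outputs $\hat z_i$.

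**Theorem 1.** *Let the network be $(\lambda,K_0)$-regular and put $\Lambda=(8H\lambda^3)^L$. For each sampled keypoint $x$ and each $r\ge\max\{2,\log K_0\}$,*
$$\big(\mathbb E|\hat z_x-z_x|^r\big)^{1/r}\le C\Lambda\sqrt{rK_0/n}.$$

The factor $K_0$, which is exponential in the logit range, appears once regardless of the depth.

### C. Reweighted Matching Function

Let $S\in\mathbb R^{I\times J}$ be the scores, already divided by the temperature. We say that $S$ has *contrast at most $K$* if $\max S-\min S\le\log K$. Append a dustbin row and column, indexed by $0$ and filled with a score $\alpha\in\mathbb R$. Call the result $\bar S$ and put $G_{ij}=e^{\bar S_{ij}}$. The contrast places no restriction on $\alpha$.

**Definition 2.** For nonnegative vectors $a,b$ of equal positive mass, the assignment $P(a,b)$ minimizes
$$\sum_{i,j}P_{ij}\log\frac{P_{ij}}{a_ib_jG_{ij}}$$
among nonnegative matrices with row sums $a$ and column sums $b$. The minimum is denoted by $\mathrm{val}(a,b)$.

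This assignment is the limit of Sinkhorn's algorithm. It is the unique matrix of the form
$$P_{ij}=a_ib_jw_{ij},\qquad w_{ij}=u_iG_{ij}v_j,\qquad \sum_jb_jw_{ij}=1=\sum_ia_iw_{ij},\tag{1}$$
with $u,v>0$ [23, Section 4.2]. At indices of zero mass, we use these equations to define $u_i$ and $v_j$.

Throughout, $\mathcal M\subseteq I\times J$ is a fixed set of at most $k$ pairs, such as the ground-truth matches. Here $k\ge1$ is an integer, and we put
$$\gamma=\min\{k,\,24K^{1/3}\}.$$

**Theorem 2 (cube-root law).** *Let $S$ have contrast at most $K$. Put $P=P(a,b)$, $P'=P(a',b')$ and $\Delta=\|a-a'\|_1+\|b-b'\|_1$. Then*
$$\|P-P'\|_1\le12K^{1/3}\Delta,\qquad |P(\mathcal M)-P'(\mathcal M)|\le\gamma\Delta/2.$$
*The factor $12K^{1/3}$ cannot be replaced by $o(K^{1/3})$.*

Following [1], now take $a=(1,p)$ and $b=(1,q)$, where the first coordinate is the dustbin. Put $\hat a=(1,\hat p)$, $\hat b=(1,\hat q)$, $P=P(a,b)$ and $\hat P=P(\hat a,\hat b)$. By (1), $\hat P$ is the unweighted assignment of the sampled keypoints, summed over repetitions. Its entries are thus the sums considered in [1, Theorem 3].

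Let $\mathcal E(k,K,n)$ be the supremum of $\mathbb E|\hat P(\mathcal M)-P(\mathcal M)|$ with $n_A=n_B=n$. The supremum runs over all $I,J,p,q,\alpha$, all scores of contrast at most $K$, and all $\mathcal M$ with $|\mathcal M|\le k$. Define
$$\rho(k,K,n)=\min\Big\{1,\ \sqrt{\frac Kn},\ \gamma\Big(\frac Kn+\frac1{\sqrt n}\Big)\Big\}.$$

**Theorem 3 (sharp rate).**

*(a) Let $S$ have contrast at most $K$, and let $n\ge2K$. Then*
$$|\mathbb E\hat P(\mathcal M)-P(\mathcal M)|\le\min\Big\{5\sqrt{K/n},\ 24\gamma K/n\Big\}.$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat P(\mathcal M)-\mathbb E\hat P(\mathcal M)|\le\gamma\sqrt{\log(2/\delta)/n}.$$

*(b) For all integers $k,n\ge1$ and all $K\ge1$,*
$$c\,\rho(k,K,n)\le\mathcal E(k,K,n)\le C\,\rho(k,K,n).$$

Theorems 2 and 3 also hold without dustbins. They extend to Sinkhorn's algorithm with a stopping tolerance, because an iterate is the exact assignment for its own marginals. By Theorem 2, stopping at $\ell_1$ marginal error $n^{-1/2}$ adds at most $\gamma/(2\sqrt n)$ to the error.

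### D. Sparsity Transfer

In the complete matcher, the scores also depend on the sample. Assume that the score is $\sigma$-Lipschitz in each output token. For inner products of tokens of norm at most $R$, at temperature $\tau$, we can take $\sigma=R/\tau$. Let $P^{\rm dense}$ be the output of the reweighted matcher. Let $P^{\rm sparse}$ be the output of the original matcher, summed over repetitions.

**Theorem 4.** *Let the network be $(\lambda,K_0)$-regular.*

*(a) Suppose that the matcher uses Definition 2 and that the dense scores have contrast at most $K$. Then*
$$\mathbb E\big|P^{\rm sparse}(\mathcal M)-P^{\rm dense}(\mathcal M)\big|\le C\rho(k,K,n)+C\sigma\Lambda\sqrt{\frac{K_0\log(eK_0)}{n}}.$$
*An error of order $\rho(k,K,n)$ already occurs when the Transformer is the identity.*

*(b) Suppose instead that it uses $T$ Sinkhorn iterations started at $u=v=\mathbf 1$, or the dual-softmax*
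$$P_{ij}=\frac{p_iq_je^{2S_{ij}}}{\big(\sum_lq_le^{S_{il}}\big)\big(\sum_lp_le^{S_{lj}}\big)}.$$
*If $\alpha$ and all reachable scores lie in $[-B,B]$, the expected error is at most $C'/\sqrt n$, where $C'$ depends only on $\Lambda,K_0,\sigma,B,T$.*

## IV. Analysis of the Keypoint Budget

For $k\ge K^{1/3}$, Theorem 3 gives four regimes.

| Keypoints | Worst-case error |
|---|---|
| $n\le K$ | $1$ |
| $K\le n\le K^{5/3}$ | $\sqrt{K/n}$ |
| $K^{5/3}\le n\le K^2$ | $K^{4/3}/n$ |
| $n\ge K^2$ | $K^{1/3}/\sqrt n$ |

The two middle regimes come from bias. A rare keypoint whose partner was not sampled takes mass from a common feature, and this displaces a whole chain of ambiguous matches. In the last regime, such a chain amplifies ordinary sampling noise.

For a small target error $\eta$, the transport layer needs, in the worst case,
$$n\asymp\min\Big\{\frac K{\eta^2},\ \frac{\gamma K}{\eta}+\frac{\gamma^2}{\eta^2}\Big\}$$
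keypoints. For one entry this is $K/\eta+1/\eta^2$, so the contrast does not multiply the $\eta^{-2}$ term.

These are worst-case statements. The extremal examples use high-dimensional features and a very negative or absent dustbin score, and trained matchers may converge faster. We do not claim that $\Lambda$ or $C'$ is optimal. Theorems 1 and 4 need Lipschitz activations, whereas the qualitative result in [1] needs only continuity.

## V. Conclusion

The sparse matcher approaches its reweighted limit at a rate independent of the size of the feature map. For the transport layer we have found this rate exactly, in the number of keypoints, the score contrast and the number of entries examined. The optimal dependence on the contrast after a fixed number of Sinkhorn iterations remains open.

## Appendix

### Proof of Theorem 1

We use the following case of [24, Theorem 4.1]. If $Y_j$ are independent centered vectors in a Hilbert space, $|Y_j|\le y$ and $r\ge2$, then
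$$\Big\|\sum_jY_j\Big\|_{L^r}\le C\Big(r\sum_j\mathbb E|Y_j|^2\Big)^{1/2}+Cry.\tag{2}$$

Let $E_l$ be the $L^r$ error of a sampled token at depth $l$, maximized over the two images. By symmetry it does not depend on the position in the sample, and $E_0=0$.

Fix a head and a sampled query with error $d$. Let its $n'\ge n$ keys have errors $d_j$. Write $\hat A$ and $A$ for the sparse and dense head outputs. Write $\tilde A$ for the output computed over the sampled keys using the dense tokens.

*Propagation.* Interpolate linearly between the logits of $\tilde A$ and $\hat A$. Along this segment the attention weights satisfy $\kappa_j\le K_0/n'$. By Jensen's inequality,
$$\sum_j\kappa_jd_j\le K_0^{1/r}\Big(\frac1{n'}\sum_jd_j^r\Big)^{1/r}=:\bar d,\qquad \|\bar d\|_{L^r}\le eE_l.$$
With the values fixed, the derivative of the output is $\sum_j\kappa_j\dot s_j(V_j-\sum_i\kappa_iV_i)$. Its norm is at most $\lambda^2(d+\bar d)$. Changing the values then adds at most $\lambda\bar d$. Hence $\|\hat A-\tilde A\|_{L^r}\le7\lambda^2E_l$.

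*Sampling.* Condition on the query feature. Let $\omega_j$ be the dense similarity $e^{s}$ of key $j$, divided by the dense normalizer. Put
$$X=\frac1{n'}\sum_j\omega_j(V_j-A),\qquad Z=\frac1{n'}\sum_j\omega_j.$$
Then $\tilde A-A=X+(1-Z)(\tilde A-A)$, so $|\tilde A-A|\le|X|+\lambda|1-Z|$.

We have $0\le\omega_j\le K_0$. The keys other than the query itself are independent, with $\mathbb E\omega_j=1$, $\mathbb E\omega_j^2\le K_0$ and $\mathbb E\omega_j(V_j-A)=0$. If the query is a key, its term contributes at most $2\lambda K_0/n$. By (2),
$$\|\tilde A-A\|_{L^r}\le C\lambda\big(\sqrt{rK_0/n}+rK_0/n\big).$$
Since also $|\tilde A-A|\le\lambda$, the second term can be dropped after increasing $C$.

Applying $\Phi$ gives $E_{l+1}\le8H\lambda^3E_l+CH\lambda^2\sqrt{rK_0/n}$. Iterating proves the theorem. ∎

### Proof of Theorem 2

Multiplying $G$, or its dustbin column, by a positive constant does not change the assignment. We may therefore assume
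$$1\le G_{ij}\le K\qquad(i\in I,\ j\in J\cup\{0\}).\tag{3}$$

We need two regularity facts. First, for positive marginals the assignment is smooth in $(a,b,S)$. This follows from the implicit function theorem, since the dual Hessian $\sum P_{ij}(\varphi_i+\psi_j)^2$ is definite modulo the shift $(\varphi+c,\psi-c)$. Second, the assignment and its value remain continuous when some masses tend to zero. Indeed, (1) bounds $w$ above and below in terms of $G$ and the total mass, so every limit point satisfies (1).

**Lemma 1.** *Let $P$ be an assignment, let $t$ be additive, and put $F_{ij}=P_{ij}t_{ij}$ and $D=\frac12(\|F\mathbf 1\|_1+\|F^\top\mathbf 1\|_1)$. Then*
$$\max_{i,j}|F_{ij}|\le D,\qquad\|F\|_1\le24K^{1/3}D.$$
*In particular, $|F(\mathcal M)|\le\gamma D$.*

*Proof.* Discard rows and columns of zero mass, and regard the others as vertices. Write $t_{ij}=V_i-V'_j$, and call $V_i$ and $V'_j$ the potentials. View $F_{ij}$ as a flow from row $i$ to column $j$. The net outflows sum to zero and have absolute sum $2D$. Thus the net flow across any cut is at most $D$ in absolute value.

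Order the vertices by nondecreasing potential. All flow between an initial segment and its complement has the same direction. Hence
$$\sum_{(i,j)\text{ crossing such a cut}}|F_{ij}|\le D.\tag{4}$$
Every edge crosses one of these cuts, which proves the first bound. Every edge at the dustbin row crosses the cut just before or just after that row. These edges therefore carry at most $2D$, and we set them aside.

On the remaining edges, $P_{ij}$ is a constant times $G_{ij}m_im'_j$ for probability vectors $m,m'$. Absorb the constant into the potentials. Let $z$ be a median of $V'$ under $m'$. Apply (4) to the cuts just above and just below the level $z$. Since $G\ge1$, we get $\sum_im_i|V_i-z|\le4D$.

Exchanging rows and columns gives $\sum_jm'_j|V'_j-z'|\le4D$ for a median $z'$ of $V$. The same bound holds with $z$ in place of $z'$, because a median minimizes the mean absolute deviation.

Place the remaining vertices in order on $[0,1]$, as intervals of lengths $m_i/2$ and $m'_j/2$. Their potentials form a nondecreasing step function $W$, and
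$$\int_0^1\min\{y,1-y\}\,dW(y)=\min_\zeta\int_0^1|W(x)-\zeta|\,dx\le4D.\tag{5}$$
Spread $|F_{ij}|$ uniformly over the product of the two intervals, with the earlier interval first. This defines a density $f$ on $\{x<x'\}$ such that
$$f(x,x')\le4K\big(W(x')-W(x)\big),\qquad\iint_{x<y<x'}f\le2D\quad(0<y<1).$$
The second inequality is (4) for the two cuts next to a vertex whose interval contains $y$.

Put $\omega(x)=\arcsin\sqrt x$. Call a pair *long* if $\omega(x')-\omega(x)\ge\varepsilon$, and *short* otherwise. Integrating the second inequality against $d\omega(y)$ shows that long pairs carry at most $\pi D/\varepsilon$.

We claim that the short pairs with $x<y<x'$ have area at most $9\varepsilon^2\min\{y,1-y\}$. By symmetry assume $y\le1/2$. The identity $\sin^2(\omega+h)-\sin^2\omega=\sin(2\omega+h)\sin h$ shows that $y-x$ and $x'-y$ are at most $2\varepsilon\sqrt y+\varepsilon^2$. If $\varepsilon\le\sqrt y$, the area is at most $9\varepsilon^2y$. Otherwise, since $y-x\le y$, it is at most $3\varepsilon^2y$. This proves the claim.

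Writing $W(x')-W(x)=\int_x^{x'}dW$ and using (5), we find that short pairs carry at most $4K\cdot9\varepsilon^2\cdot4D$. With $\varepsilon=K^{-1/3}/4$,
$$\|F\|_1\le2D+(4\pi+9)K^{1/3}D\le24K^{1/3}D.\qquad∎$$

*Upper bounds.* Join two pairs of positive marginals by a segment. By (1), the derivative of the assignment has the form in Lemma 1, with $D=\Delta/2$. Integrate along the segment, and extend to nonnegative marginals by continuity.

*Removing the dustbins.* All our lower bounds may be proved without dustbins. To see this, take marginals $(1,p)$ and $(1,q)$, and put $x=P(I,\{0\})=P(\{0\},J)$. Then $P_{00}=P(I,J)=1-x$. Summing the identity $P_{ij}P_{00}=e^{S_{ij}-\alpha}P_{i0}P_{0j}$ gives
$$(1-x)^2\ge e^{\min S-\alpha}x^2.$$
Thus $x\to0$ as $\alpha\to-\infty$. By continuity, the block on $I\times J$ tends to the assignment without dustbins. A sample has finitely many outcomes, so expected errors converge as well.

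*Optimality.* Take $I=J=\{1,\dots,\ell\}$ with $\ell\ge60$. Call $(i,i)$ edge $2i-1$, and call $(i,i+1)$ edge $2i$. These $2\ell-1$ edges form a spanning path of the bipartite graph, which we call the *chain*. Put
$$Q_{ij}=\ell^{-3}+\mathbf 1\{(i,j)\text{ is on the chain}\}.$$
The scores $\log Q$ have contrast $1+\ell^3$.

Let $0<\xi\le\ell^{-2}$. Since the chain is a spanning tree, there is an additive $t$ whose value on edge number $g$ is $(-1)^{g+1}\xi\min\{g,2\ell-g\}$. Each entry of $t$ is an alternating sum along the chain, so $|t_{ij}|\le\xi\ell^2\le1$. Put $Q'_{ij}=Q_{ij}e^{t_{ij}}$.

At each vertex, the chain values of $t$ sum to $\pm\xi$. We also have $|e^t-1-t|\le t^2$ and $|e^t-1|\le2|t|$ for $|t|\le1$. Each row or column sum therefore changes by at most
$$\xi+2(\xi\ell)^2+\ell\cdot\ell^{-3}\cdot2\xi\ell^2\le5\xi.$$
These sums are at least $1$, and $\|Q\|_1\le2\ell$.

Normalize $Q$ and $Q'$ to matrices $P$ and $P'$ of mass one. They are assignments for the same scores, and their marginals satisfy
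$$|p'_i/p_i-1|\le20\xi,\qquad|q'_j/q_j-1|\le20\xi.\tag{6}$$
Let $\mathcal M$ be the diagonal. Then $Q'(\mathcal M)-Q(\mathcal M)\ge\xi\ell^2/2$, and $\|Q'\|_1\le(1+5\xi)\|Q\|_1\le3\ell$. Hence
$$P'(\mathcal M)-P(\mathcal M)\ge\xi\ell/6-5\xi\ge\xi\ell/12.\tag{7}$$
Since $\Delta\le40\xi$, taking $\ell=\lfloor(K-1)^{1/3}\rfloor$ proves optimality. ∎

### Proof of Theorem 3

#### 1) Deleting one keypoint

We keep the normalization (3). It changes $\mathrm{val}$ by a constant independent of $p$ and $q$.

**Lemma 2.** *Fix $b=(1,q)$. Let $p$ be the empirical distribution of any points $x_1,\dots,x_N\in I$, where $N\ge2K$. Let $p^\nu$ be the empirical distribution after deleting $x_\nu$. Put $a=(1,p)$, $a^\nu=(1,p^\nu)$, $P=P(a,b)$ and $P^\nu=P(a^\nu,b)$. Then*
$$\frac1N\sum_\nu\mathrm{val}(a^\nu,b)-\mathrm{val}(a,b)\le\frac{3K}{N^2},\qquad\Big|\frac1N\sum_\nu P^\nu(\mathcal M)-P(\mathcal M)\Big|\le\frac{12\gamma K}{N^2}.$$

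*Proof.* Discard the indices at which $a$ or $b$ vanishes. Fix $\nu$ and write $x=x_\nu$. The density of $P^\nu$ in (1) is $w_{ij}e^{t_{ij}}$, where $t_{ij}=\varphi_i+\psi_j$. Put $\Omega_\nu=\max\psi-\min\psi$.

On $I$ we have $a-a^\nu=(\delta_x-p^\nu)/N$. Subtracting the two systems (1) gives
$$\sum_jb_jw_{ij}(e^{t_{ij}}-1)=0,\tag{8}$$
$$\sum_ia_i^\nu w_{ij}(e^{t_{ij}}-1)=\frac1N\Big(w_{xj}-\sum_{i\in I}p_i^\nu w_{ij}\Big).\tag{9}$$

*A maximum principle.* Put $U=\sum_Ip_iu_i$, $U_\nu=\sum_Ip_i^\nu u_i$ and $A=\sum_Ip_i^\nu u_ie^{\varphi_i}/U_\nu$.

If $j$ maximizes $\psi$, then (8) forces $t_{ij}\ge0$ for every $i$. All terms on the left of (9) are then nonnegative. Drop the dustbin term, use (3) on both sides, and divide by $v_j$. This gives
$$U_\nu(Ae^{\max\psi}-1)\le Ku_x/N.$$
If $j$ minimizes $\psi$, all those terms are nonpositive, and the same steps give
$$U_\nu(1-Ae^{\min\psi})\le KU_\nu/N.$$
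Since $K/N\le1/2$, it follows that
$$\Omega_\nu\le\log\Big(1+\frac{Ku_x}{NU_\nu}\Big)-\log\Big(1-\frac KN\Big)\le\frac KN\Big(\frac{u_x}{U_\nu}+\frac32\Big).$$
By (1) and (3), $u_i\le Ku_{i'}$ for all $i,i'\in I$. Hence $NU=(N-1)U_\nu+u_x\le\frac32NU_\nu$. The average of $u_{x_\nu}$ over $\nu$ is $U$, so
$$\frac1N\sum_\nu\Omega_\nu\le\frac{3K}N.\tag{10}$$

Multiply (8) by $a_i^\nu\varphi_i$ and (9) by $b_j\psi_j$, and sum. Each $(b_jw_{ij})_j$ is a probability vector, so
$$\sum_{i,j}a_i^\nu b_jw_{ij}(e^{t_{ij}}-1)t_{ij}\le\Omega_\nu/N.\tag{11}$$
Define $\chi(t)=te^t-e^t+1$. The functions $\chi(t)$ and $e^t-1-t$ are nonnegative and sum to $(e^t-1)t$. Thus (11) bounds the corresponding sum for each of them.

*The value.* By (1) and (8),
$$\mathrm{val}(a^\nu,b)=\langle a^\nu,\log u\rangle+\langle b,\log v\rangle+\sum_{i,j}a_i^\nu b_jw_{ij}\chi(t_{ij}).$$
The vectors $a^\nu$ average to $a$, so the first two terms average to $\mathrm{val}(a,b)$. Now (10) and (11) give the first claim.

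*The assignment.* Let $h=\mathbf 1_{\mathcal M}$, and let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the additive matrices. Put $\tilde h=h-\Pi h$. The matrix $(P_{ij}\tilde h_{ij})$ has zero row and column sums.

For a pair $g$, let $F$ be the entrywise product of $P$ and $\Pi(\mathbf 1_g/P_g)$. It has the same marginals as $\mathbf 1_g$, so Lemma 1 applies with $D=1$. Since $\Pi$ is self-adjoint, $(\Pi h)_g=F(\mathcal M)$. Therefore $|\tilde h|\le1+\gamma\le2\gamma$.

The average of the $P^\nu$ has the same marginals as $P$, so $\Pi h$ does not contribute to the difference in the second claim. Also $\langle\tilde h,P\rangle=0$. It remains to bound
$$\langle\tilde h,P^\nu\rangle=\sum_{i,j}a_i^\nu b_jw_{ij}\tilde h_{ij}(e^{t_{ij}}-1-t_{ij})+\sum_ia_i^\nu y_i,\qquad y_i=\sum_jb_jw_{ij}\tilde h_{ij}\psi_j.$$
Here the terms containing $1+\varphi_i$ vanished because the row sums are zero.

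By (11), the first sum is at most $2\gamma\Omega_\nu/N$ in absolute value. The zero row sums allow us to center $\psi$, so $|y_i|\le\gamma\Omega_\nu$. The zero column sums give $\sum_ia_iy_i=0$. Since $\|a^\nu-a\|_1\le2/N$, the second sum is also at most $2\gamma\Omega_\nu/N$ in absolute value. Averaging and using (10) proves the second claim. ∎

#### 2) Upper bounds

Let $n\ge2K$. Apply Lemma 2 to $N$ i.i.d. points and take expectations. This compares the sample sizes $N-1$ and $N$. Sum over $N>n_A$, using $\sum_{N>n_A}N^{-2}\le1/n$, the law of large numbers and continuity.

Do this first conditionally on $\hat q$, and then with the images exchanged. We obtain
$$\mathbb E\,\mathrm{val}(\hat a,\hat b)-\mathrm{val}(a,b)\le6K/n,\qquad|\mathbb E\hat P(\mathcal M)-P(\mathcal M)|\le24\gamma K/n.$$

Let $\hat w$ be the density of $\hat P$, and define
$$\hat t_{ij}=\log(\hat w_{ij}/w_{ij}),\qquad\mathcal D=\sum_{i,j}\hat a_i\hat b_jw_{ij}\chi(\hat t_{ij}).$$
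The matrix $\hat t$ is additive. Independence gives $\mathbb E\,\hat a_i\hat b_jw_{ij}=P_{ij}$, and hence $\mathbb E\mathcal D=\mathbb E\langle\hat P,\hat t\rangle$. Moreover,
$$\langle\hat P,\hat t\rangle=\mathrm{val}(\hat a,\hat b)-\langle\hat a,\log u\rangle-\langle\hat b,\log v\rangle.$$
Taking expectations gives
$$\mathbb E\mathcal D\le6K/n.\tag{12}$$

The function $(x,y)\mapsto x\log(x/y)-x+y$ is jointly convex, so $\mathrm{KL}(\mathbb E\hat P\,\|\,P)\le\mathbb E\mathcal D$. Pinsker's inequality for measures of equal mass at most $2$ now gives $\|\mathbb E\hat P-P\|_1\le\sqrt{24K/n}$. This proves the bias bound.

By Theorem 2, replacing one keypoint changes $\hat P(\mathcal M)$ by at most $\gamma/n_A$ or $\gamma/n_B$. The squares of these bounds sum to at most $2\gamma^2/n$. The bounded differences inequality [25, Theorem 6.2] gives
$$\Pr\big(|\hat P(\mathcal M)-\mathbb E\hat P(\mathcal M)|>s\big)\le2e^{-ns^2/\gamma^2}.$$
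This completes (a).

Integrating the tail and using $\gamma\le24\sqrt K$ gives the upper bound in (b) for $n\ge2K$. For $n<2K$, the error is at most $1$ and $\rho\ge1/2$. The argument does not require $n_A=n_B$. It also applies, together with (12), when the dustbins are omitted.

#### 3) Lower bound from fluctuations

From now on we omit the dustbins. With two equally likely rows and one column, $\hat P_{11}=\hat p_1$. Thus for all parameters,
$$\mathcal E(k,K,n)\ge c/\sqrt n.\tag{13}$$

Suppose that $n\ge K^{4/3}$ and that $\ell=\lfloor\gamma/48\rfloor$ is at least $60$. Then $\ell\le k$, $1+\ell^3\le K$ and $\ell^2\le\sqrt n$. We may therefore use the two assignments in (6) and (7), with $\xi=1/(40\sqrt n)$.

By (6), the relative entropy between the two laws of the whole sample is at most $2n(20\xi)^2=1/2$. Their total variation distance is thus at most $1/2$. For any function of the sample, the two expected errors then sum to at least half the gap in (7). This is Le Cam's two-point argument. Using (13) when $\ell<60$, we conclude that
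$$\mathcal E(k,K,n)\ge c\gamma/\sqrt n\qquad(n\ge K^{4/3}).\tag{14}$$

#### 4) Lower bound from unmatched keypoints

**Lemma 3.** *There is an absolute $\varepsilon\in(0,1)$ such that $\mathcal E(\ell,K,n)\ge c\ell K/n$ whenever $\ell$ is an integer and*
$$1\le\ell\le\varepsilon\min\{K^{1/3},\sqrt{n/K}\},\qquad n\le\varepsilon K^2.$$

*Proof.* Here $o(1)$ tends to zero with $\varepsilon$, uniformly over the admissible $\ell,K,n$. The hypotheses imply $K\ge\varepsilon^{-3}$ and $n\ge K/\varepsilon^2$. Put
$$\kappa=\frac1{100},\qquad n_0=\lfloor\kappa^2(K-1)\rfloor,\qquad\theta=\frac{n_0}n,\qquad\beta=\frac{\ell\theta}\varepsilon.$$
Then $\theta\asymp K/n$.

*Construction.* Each image has a core $\mathcal C=\{1,\dots,\ell\}$, which carries the chain, and a set $\mathcal R$ of $n_0$ rare features. On the core, define the probability vectors
$$m=\tfrac34\delta_\ell+\tfrac18\delta_1+\tfrac18\mathrm{Unif}(\mathcal C),\qquad m'=\tfrac34\delta_1+\tfrac14\mathrm{Unif}(\mathcal C).$$
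Extend them by $m_r=m'_r=\kappa/n_0$ for $r\in\mathcal R$. Let
$$P=\theta\,mm'^\top+\frac1n\sum_{r\in\mathcal R}\mathbf 1_{(r,r)}+\beta\,\mathbf 1_{\rm chain}+\beta_0\mathbf 1_{(1,1)}.$$
The first three terms have mass at most $3\ell\beta\le3\varepsilon$. Choose $\beta_0\in[0,1]$ so that the total mass is one, and let $p,q$ be the marginals.

Set $G_{ij}=P_{ij}/(\theta m_im'_j)$. Then $P$ is the assignment for the scores $\log G$. The entries of $G$ are as follows.

- Off the chain and the rare diagonal, $G_{ij}=1$.
- On the rare diagonal, $G_{rr}=1+n_0/\kappa^2\le K$.
- On the chain, $m_im'_j\ge1/(32\ell^2)$ and $m_1m'_1\ge3/32$. Hence $G_{ij}\le1+32\ell^3/\varepsilon+11n/n_0=o(1)K$.

The contrast is therefore at most $K$ for small $\varepsilon$.

*Three likely events.* Each of the following holds with probability $1-o(1)$.

(i) *After $\mathcal R$ is merged into one cell, both marginals have $\ell_1$ sampling error $o(\theta)$.* Every cell other than feature $1$ has mass at most $3\beta$. The error at feature $1$ is minus the sum of the other errors. The expected total error is thus at most
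$$4\ell\sqrt{3\beta/n}=4\theta\sqrt{3\ell^3/(\varepsilon n_0)}\le C\varepsilon\theta,$$
and Markov's inequality applies.

(ii) *$\mathcal D\le\theta/\sqrt\varepsilon$.* This follows from (12) and Markov's inequality.

(iii) *The set $O=\{r\in\mathcal R:\hat p_r>0,\ \hat q_r=0\}$ satisfies $\hat p(O)\ge\theta/6$.* We have $np_r=nq_r=1+\kappa(1+\kappa)$, so $\Pr(r\in O)\ge1/5$ for large $n$. In a multinomial sample, the events that two distinct cells are empty are negatively correlated, and so are their complements. As the two samples are independent, the events $\{r\in O\}$ are pairwise negatively correlated. Hence $\mathrm{Var}|O|\le n_0$. Chebyshev's inequality gives $|O|\ge n_0/6$ with probability $1-o(1)$.

Assume that all three events hold.

*The core scalings barely move.* Core masses are at least $\beta$. By (i), $\hat p_i/p_i$ and $\hat q_j/q_j$ are $1+o(1)$ on the core. By (ii),
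$$\sum_{g\in\rm chain}\chi(\hat t_g)\le2\mathcal D/\beta\le2\sqrt\varepsilon/\ell.$$
Since $\chi(t)\ge\min\{t^2,1\}/4$, the Cauchy–Schwarz inequality gives $\sum_g|\hat t_g|\le4\varepsilon^{1/4}$. Every core entry of $\hat t$ is an alternating sum along the chain. Writing $\hat P_{ij}=G_{ij}U_iV_j$, we obtain
$$\hat P_{ij}=(1+o(1))P_{ij},\qquad U_iV_j=(1+o(1))\theta m_im'_j\qquad(i,j\in\mathcal C).\tag{15}$$
The core entries off the chain have total mass at most $\theta$. They therefore change by $o(\theta)$ in total.

*Unmatched keypoints send mass to the core.* Let $Z=\hat P(\mathcal R,\mathcal C)$ and $Z'=\hat P(\mathcal C,\mathcal R)$. Since $p(\mathcal R)=q(\mathcal R)$, event (i) gives $Z-Z'=\hat p(\mathcal R)-\hat q(\mathcal R)=o(\theta)$.

A row in $O$ has $G=1$ at every sampled column. Consequently,
$$\frac\theta6\le U(O)\big(V(\mathcal C)+V(\mathcal R)\big)\le Z\Big(1+\frac{Z'}{U(\mathcal C)V(\mathcal C)}\Big)=Z\Big(1+(1+o(1))\frac{Z'}\theta\Big).$$
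As $\frac18\cdot\frac98<\frac16$, this forces $Z\ge\theta/8$.

*The displacement crosses the whole chain.* Fix $s\in\mathcal C$. Let $X$ be the core rows $i<s$, and let $Y$ be the core columns $j\le s$. For $F=\hat P-P$, event (i) gives
$$F(X^c,Y)-F(X,Y^c)=(\hat q-q)(Y)-(\hat p-p)(X)=o(\theta).$$
The only chain edge on the left is $(s,s)$. The other core entries contribute $o(\theta)$. Therefore
$$P_{ss}-\hat P_{ss}=\big[\hat P(\mathcal R,Y)-\hat P(X,\mathcal R)\big]-\big[P(\mathcal R,Y)-P(X,\mathcal R)\big]+o(\theta).$$
We have $m'(Y)\ge3/4$ and $m(X)\le1/4$. By (15), the first bracket is at least
$$\big(\tfrac34-o(1)\big)Z-\big(\tfrac14+o(1)\big)Z'\ge\theta/16-o(\theta).$$
The second bracket is at most $\kappa\theta$.

For a sufficiently small fixed $\varepsilon$, it follows that with probability at least $1/2$ we have $P_{ss}-\hat P_{ss}\ge\theta/20$ for every $s\in\mathcal C$. Taking $\mathcal M$ to be the core diagonal proves the lemma. ∎

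#### 5) Combining the lower bounds

Fix $\varepsilon$ as in Lemma 3. If $K$ or $n$ is bounded by an absolute constant, (13) suffices. Assume that both are large. Note that $\mathcal E$ is nondecreasing in $k$ and in $K$.

- If $n\ge\varepsilon K^2$, then $n\ge K^{4/3}$ and $K/n\le(\varepsilon n)^{-1/2}$. Thus $\rho\le C\gamma/\sqrt n$, and (14) applies.
- If $K/\varepsilon^2\le n\le\varepsilon K^2$, apply Lemma 3 with the largest admissible $\ell\le k$. It gives $\mathcal E\ge c\min\{\gamma K/n,\sqrt{K/n}\}$. Since $n^{-1/2}\le K/n$, this is at least a constant times $\rho$.
- If $n<K/\varepsilon^2$, apply Lemma 3 with $\ell=1$ and the smaller contrast $\varepsilon^2n$. It gives $\mathcal E\ge c\varepsilon^2\ge c\varepsilon^2\rho$.

This proves (b). ∎

### Proof of Theorem 4

Let $S$ and $\hat S$ be the dense and sparse scores, and put $d_i=|\hat z_i-z_i|$. Then $|\hat S_{ij}-S_{ij}|\le\sigma(d_i+d_j)$.

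(a) Fix the marginals $\hat a,\hat b$ and restrict to their supports. Move the scores linearly from $S$ to $\hat S$, keeping $\alpha$ fixed, and let $Q$ be the assignment along this segment.

By (1), $\dot Q_{ij}/Q_{ij}$ is $\dot S_{ij}$ plus an additive matrix. Since $\dot Q$ has zero marginals, this ratio is the projection of $\dot S$ onto the orthogonal complement of the additive matrices in $L^2(Q)$. As $Q$ has mass $2$,
$$\|\dot Q\|_1\le\sqrt2\,\|\dot S\|_{L^2(Q)}\le\sqrt2\,\sigma\big(\|d\|_{L^2(\hat p)}+\|d\|_{L^2(\hat q)}\big).$$
Integrate, and apply Theorem 1 with $r=\max\{2,\log K_0\}$. This bounds $\mathbb E\|P^{\rm sparse}-\hat P\|_1$ by the second term in the statement. The upper bound in Theorem 3 supplies the first term.

Every score matrix is a matrix of inner products: use standard basis vectors in one image and the columns of $S$ in the other. The lower-bound examples are therefore realized with the identity Transformer.

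(b) In this part, implied constants depend on $\Lambda,K_0,\sigma,B,T$. A row step of Sinkhorn's algorithm sets $u_i=(\sum_jb_jG_{ij}v_j)^{-1}$, and a column step is symmetric. During $T$ iterations, all scalings are bounded above and below in terms of $B$ and $T$. Hence
$$|\hat u_i-u_i|\lesssim\sum_j\hat b_j\big(|\hat G_{ij}-G_{ij}|+|\hat v_j-v_j|\big)+\Big|\sum_j(\hat b_j-b_j)G_{ij}v_j\Big|.$$
Take $i$ to be a sampled keypoint or the dustbin. Conditionally on $i$, the last term is the error of a bounded i.i.d. average. By Theorem 1 and induction, every scaling has $L^2$ error $O(n^{-1/2})$ at such indices.

The dual-softmax density is $G_{ij}^2$ times one row factor and one column factor of the same kind. In both cases the densities $w$ and $\hat w$ are therefore bounded, and
$$\mathbb E\sum_{i,j}\hat p_i\hat q_j|\hat w_{ij}-w_{ij}|=O(n^{-1/2}).$$
Finally, $\sum_{\mathcal M}\hat p_i\hat q_jw_{ij}$ has mean $P^{\rm dense}(\mathcal M)$. By bounded differences, its expected deviation is $O(n^{-1/2})$. The triangle inequality completes the proof. ∎

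## References

[1] Y. Fan and R. Lang, "Transferring between sparse and dense matching via probabilistic reweighting," arXiv:2503.01472, 2025.

[2] P.-E. Sarlin, D. DeTone, T. Malisiewicz, and A. Rabinovich, "SuperGlue: Learning feature matching with graph neural networks," *CVPR*, 2020.

[3] J. Sun, Z. Shen, Y. Wang, H. Bao, and X. Zhou, "LoFTR: Detector-free local feature matching with Transformers," *CVPR*, 2021.

[4] D. Bolya et al., "Token merging: Your ViT but faster," *ICLR*, 2023.

[5] M. E. Sander, P. Ablin, M. Blondel, and G. Peyré, "Sinkformers: Transformers with doubly stochastic attention," *AISTATS*, 2022.

[6] V. Castin, P. Ablin, and G. Peyré, "How smooth is attention?" *ICML*, 2024.

[7] L. Bohbot, C. Letrouit, G. Peyré, and F.-X. Vialard, "Token sample complexity of attention," arXiv:2512.10656, 2025.

[8] E. Boursier and C. Boyer, "Softmax as linear attention in the large-prompt regime: A measure-based perspective," preprint, 2025.

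[9] A. Srakar, "Central limit theorem and Gaussian fluctuations for mean-field Transformer dynamics," arXiv:2612.11871, 2026.

[10] A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyré, "Sample complexity of Sinkhorn divergences," *AISTATS*, 2019.

[11] G. Mena and J. Niles-Weed, "Statistical bounds for entropic optimal transport: Sample complexity and the central limit theorem," *NeurIPS*, 2019.

[12] M. Klatt, C. Tameling, and A. Munk, "Empirical regularized optimal transport: Statistical theory and applications," *SIAM J. Math. Data Sci.*, 2020.

[13] P. Rigollet and A. J. Stromme, "On the sample complexity of entropic optimal transport," *Ann. Statist.*, vol. 53, pp. 61–90, 2025. Theorem numbers refer to arXiv:2206.13472.

[14] A. González-Sanz, M. Nutz, and A. J. Stromme, "Finite-sample bounds for regularized optimal transport," arXiv:2606.25947, 2026.

[15] D. Belomestny, "Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter," arXiv:2608.29152, 2026.

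[16] F. Andrade, G. Peyré, and C. Poon, "Sample complexity of unbalanced entropic OT," arXiv:2606.24987, 2026.

[17] G. Luise, S. Salzo, M. Pontil, and C. Ciliberto, "Sinkhorn barycenters with free support via Frank–Wolfe algorithm," *NeurIPS*, 2019.

[18] G. Deligiannidis, V. De Bortoli, and A. Doucet, "Quantitative uniform stability of the iterative proportional fitting procedure," arXiv:2108.08129, 2021.

[19] S. Eckstein and M. Nutz, "Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm," arXiv:2110.06798, 2021.

[20] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," *Theor. Comput. Sci.*, 2011.

[21] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *SODA*, 2018.

[22] M. H. Quenouille, "Notes on bias in estimation," *Biometrika*, 1956.

[23] G. Peyré and M. Cuturi, "Computational optimal transport," *Found. Trends Mach. Learn.*, 2019.

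[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
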